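# A Lie Bracket Criterion for Optimal Policies in Chance-Constrained Control of Systems Whose Inputs and Noise Span the State Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when continuous-time chance-constrained stochastic optimal control (SOC) problems have optimal policies. We consider smooth control-affine systems with quadratic control cost and a noise matrix of full column rank, whose input and noise directions together span the state space. Safe sets are bounded and smooth, costs are smooth, and policies are adapted to the noise. Every strictly feasible problem for such a system has an optimal policy if and only if, at every point, each input direction lies in the span of the noise fields and their first Lie brackets. When this condition holds, the value function is smooth inside the safe set, the failure probability is continuous in the multiplier, strong duality holds, and the unique optimal policy is a state feedback. When it fails at even one point, we construct a problem with no optimal policy, in which every Lagrangian minimizer misses the risk tolerance by at least 1/4.

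**Index Terms.** Chance constraints, strong duality, degenerate diffusion, Lie brackets, Hamilton–Jacobi–Bellman equation.

## I. Introduction

### A. Motivation

The dual approach to a chance constraint puts a price $\eta$ on failure and adjusts it until the failure probability of the optimal unconstrained policy equals the tolerance. This breaks down if that probability jumps over the tolerance. In discrete time such jumps occur, and an optimal controller may have to toss a coin [4]. In continuous time the process noise might replace the coin. We ask how much noise this takes.

Scaling suggests an answer. In a short time $t$, the noise spreads the state by $t^{1/2}$ along the noise fields, by $t$ along their first brackets, and by at most $t^{3/2}$ in the remaining directions. A bounded input moves the state by $t$. First brackets are therefore the borderline at which the noise can still undo a decision of the controller.

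### B. Literature Review

Patil, Duarte, Bisetti and Tanaka [1] prove that the dual approach yields an optimal policy under three hypotheses. These are strict feasibility, continuity of the failure probability in $\eta$, and the matching condition $\Sigma\Sigma^\top=\lambda GR^{-1}G^\top$ of path integral control [2]. They leave open how to justify the second and remove the third. The later work [3] assumes this continuity, together with a classical solution of the Hamilton–Jacobi–Bellman (HJB) equation.

For expectation constraints, duality is known in a weak formulation that permits randomization [5]. Optimal Markov policies [6] and smoothness results [7] have been obtained for nondegenerate noise. If the inputs lie in the range of the noise, a change of measure leads to quadratic backward equations [8], but this is unavailable for bracket directions. The regularity results [10], [11] under Hörmander's condition [9] concern nonlinearities in the derivatives along the noise fields. Our nonlinearity also contains derivatives along brackets, which have the same order as the diffusion.

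We borrow several techniques. The a priori bounds follow Bernstein's method, as in [16], and Krylov's use of a direction variable [17]. The Hölder estimate uses Moser's method [13] and the observation that a one-sided bound on the divergence controls a critical drift [12]. Passing from boundedness to Hölder continuity and then to smoothness parallels the theory of the critical quasi-geostrophic equation [14], [15]. The counterexample combines the Peano phenomenon for degenerate noise [18] with a viscous shock expansion [19].

### C. Contributions

For systems whose inputs and noise together span the state space, we prove the following.

1. Under the bracket condition, the value function is smooth in the interior and its feedback is the unique Lagrangian minimizer. The boundary may have characteristic points, and the boundary data may jump at the final time (Theorem 1).
2. Under the same condition, the continuity hypothesis of [1] holds, and strong duality follows without the matching condition (Theorem 2).
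3. The bracket condition is necessary, system by system (Theorems 3 and 4). This part needs no spanning assumption if the running cost may change sign.

The class contains all fully actuated systems and all systems with nondegenerate noise. It does not contain the car model of [1].

### Notation

$D$ and $D^2$ are the spatial gradient and Hessian. A vector field acts by $Yh=Y\cdot Dh$, and $[Y,Z]=YZ-ZY$. We write $\langle p\rangle=(1+|p|^2)^{1/2}$ and $|u|_R^2=u^\top Ru$. $B_r$ is the ball of radius $r$ about the origin. Smooth means $C^\infty$. The positive constants $c,C$ may change between lines.

## II. Preliminaries

### A. Controlled Process

The state $x(t)\in\mathbb R^n$ obeys the Itô equation
$$dx=f\,dt+Gu\,dt+\Sigma\,dw,\tag{1}$$
where $w$ is a $k$-dimensional Wiener process, $k\ge1$. The coefficients and the positive definite weight $R$ are smooth in $(x,t)\in\mathbb R^n\times\mathbb R$. As in [1], the columns $\sigma_1,\dots,\sigma_k$ of $\Sigma$ are linearly independent. Each problem involves only a compact region, and we cut the coefficients off away from it.

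A *policy* is a process $u$, progressively measurable for the completed filtration of $w$, with $\mathbb E\int|u|^2dt<\infty$. This includes every state-history feedback of finite energy for which (1) has a strong solution. It excludes external randomization.

Put $a=GR^{-1}G^\top$, $L=f\cdot D+\frac12\mathrm{Tr}(\Sigma\Sigma^\top D^2)$ and $|\sigma h|^2=\sum_i|\sigma_ih|^2$. For a function $v$, define
$$H[v]=\partial_tv+Lv-\tfrac12Dv\cdot aDv,\qquad u_v=-R^{-1}G^\top Dv,\qquad \mathcal A_v=\partial_t+L-(aDv)\cdot D .$$
Thus $\mathcal A_v$ is the generator of (1) under the feedback $u_v$.

### B. Exit Time and Probability of Failure

The safe set $\mathcal X_s$ is bounded and open, with smooth boundary. Write $\mathcal X_s=\{d>0\}$, with $d$ smooth and $|Dd|=1$ on $\partial\mathcal X_s$. A point of $\partial\mathcal X_s\times\mathbb R$ is *characteristic* if $\sigma d=0$ there. Let $\tau$ be the first exit time from $\mathcal X_s$, and set
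$$\mathcal Q=\mathcal X_s\times[t_0,T),\qquad t_f=\tau\wedge T,\qquad P_{\rm fail}(u)=P(\tau\le T).$$
Policies are set to zero after $t_f$.

### C. The Bracket Condition

**Assumption 1.** The matrix $[\,G\ \ \Sigma\,]$ has rank $n$ everywhere.

Let $\mathcal N(x,t)$ be the span of all $\sigma_i$ and $[\sigma_i,\sigma_j]$ at $(x,t)$. The *bracket condition* is
$$\operatorname{range}G(x,t)\subseteq\mathcal N(x,t)\quad\text{for all }(x,t).\tag{B}$$
Under Assumption 1, it is equivalent to $\mathcal N\equiv\mathbb R^n$.

## III. Problem Formulation

### A. Chance-Constrained SOC Problem

A *task* consists of a safe set, a horizon $[t_0,T]$, an initial state $x_0\in\mathcal X_s$, a tolerance $\Delta\in(0,1)$, and costs $V(x,t)\ge0$ and $\psi(x)\ge0$ that are smooth up to the boundary. Let
$$\mathcal C(u)=\mathbb E\Big[\psi(x(T))\mathbf 1_{\tau>T}+\int_{t_0}^{t_f}\big(\tfrac12|u|_R^2+V\big)dt\Big].$$

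**Problem 1.** Minimize $\mathcal C(u)$ subject to $P_{\rm fail}(u)\le\Delta$.

The task is *strictly feasible* if some policy has $P_{\rm fail}<\Delta$.

### B. Dual SOC Problem

For $\eta\in\mathbb R$, let $J(x,t;\eta)$ be the infimum of $\mathcal C+\eta P_{\rm fail}$ for the initial point $(x,t)$. A policy attaining it is a *Lagrangian minimizer*.

**Problem 2.** Maximize $g(\eta)=J(x_0,t_0;\eta)-\eta\Delta$ over $\eta\ge0$.

The function $J$ is concave in $\eta$, and the failure probability of any Lagrangian minimizer is a supergradient. Also $g(\eta)\le\mathcal C(u)$ for every feasible $u$ and every $\eta\ge0$.

## IV. Main Results

We first compute the dual function and prove strong duality under (B). We then show that (B) is necessary.

### A. Computation of the Dual Function

Let $h(p)=\langle p\rangle-\log(1+\langle p\rangle)$. The following is proved in Appendices A and B.

**Proposition 1.** *Suppose Assumption 1 and (B) hold, and let $\eta\in\mathbb R$. The equation $H[v]+V=0$ has a bounded smooth solution on $\mathcal Q$ with the following properties.*

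*(a) If $x_1\in\mathcal X_s$, then $v\to\psi(x_1)$ at $(x_1,T)$.*

*(b) If $x_1\in\partial\mathcal X_s$ and $t_1<T$, then $\limsup v\le\eta$ at $(x_1,t_1)$. If this point is not characteristic, then $v\to\eta$ there.*

*(c) For each $T_1<T$ there are $K,C$ such that*
$$Z_j=(T_1-t)\big(j\,Dd\cdot Dv+h(Dv)\big)+Ke^{-v},\qquad j=1,2,$$
*satisfy $Z_j\le C$ and $\mathcal A_vZ_j\ge-C$ for $t\le T_1$.*

Part (b) gives no boundary value at characteristic points. Part (c) and the next lemma, proved in Appendix C, show that the optimal trajectory does not exit there.

**Lemma 1.** *Suppose $\mathcal N\equiv\mathbb R^n$. For every policy, $P(\tau=T)=0$. Almost surely on the event that $\tau<T$ and $u$ is bounded on $[t_0,\tau)$, the point $(x(\tau),\tau)$ is not characteristic.*

**Theorem 1.** *Under Assumption 1 and (B), $J(\cdot;\eta)$ equals the smooth function $v$ of Proposition 1. From every point of $\mathcal Q$, the feedback $u_v$ defines the unique Lagrangian minimizer. Every policy started at $(x,t)$ satisfies*
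$$\mathcal C(u)+\eta P_{\rm fail}(u)\ge v(x,t)+\tfrac12\mathbb E\int_t^{t_f}|u-u_v|_R^2\,ds.\tag{2}$$

*Proof.* Let $\tau_j\uparrow t_f$ be the exit times from $\{d>1/j,\ t<T-1/j\}$. Itô's formula gives
$$v(x,t)+\tfrac12\mathbb E\int_t^{\tau_j}|u-u_v|_R^2ds=\mathbb E\Big[v(x(\tau_j),\tau_j)+\int_t^{\tau_j}\big(\tfrac12|u|_R^2+V\big)ds\Big].\tag{3}$$
By Proposition 1(a),(b) and $P(\tau=T)=0$,
$$\limsup_j v(x(\tau_j),\tau_j)\le\psi(x(T))\mathbf 1_{\tau>T}+\eta\mathbf 1_{\tau\le T}\quad\text{a.s.}\tag{4}$$
Since $v$ is bounded, Fatou's lemma yields (2).

The feedback $u_v$ is locally Lipschitz, so the closed loop has a unique strong solution up to $\lim\tau_j$. By (3) its expected energy is finite, so it defines a policy.

Fix $T_1<T$. Along this trajectory, $Z_2+Ct$ stopped at $\tau_j\wedge T_1$ is a submartingale, bounded above uniformly in $j$. By the maximal inequality, $Z_2$ is almost surely bounded below before $\tau\wedge T_1$. Hence
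$$(T_1-t)h(Dv)+Ke^{-v}=2Z_1-Z_2$$
is bounded above along the path. On $\{\tau<T_1\}$ the input is therefore bounded up to $\tau$.

Let $T_1\uparrow T$. Lemma 1 shows that exits before $T$ are almost surely noncharacteristic. So (4) holds as a limit with equality, and (3) shows that the feedback attains $v(x,t)$.

By (2), any other minimizer equals $u_v$ along its own trajectory. Pathwise uniqueness completes the proof. ∎

### B. Strong Duality

Let $\pi(x,t;\eta)$ be the failure probability of the Lagrangian minimizer started at $(x,t)$.

**Theorem 2.** *Under Assumption 1 and (B), the map $\eta\mapsto\pi(x_0,t_0;\eta)$ is continuous, and $g'=\pi(x_0,t_0;\cdot)-\Delta$. If the task is strictly feasible, Problem 2 has a solution $\eta^*$. The Lagrangian minimizer at $\eta^*$ is then the unique solution of Problem 1, and its cost is $g(\eta^*)$.*

*Proof.* Fix $\eta$ and let $|\eta'-\eta|\le1$. By concavity,
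$$\pi_-:=J(\cdot;\eta+2)-J(\cdot;\eta+1)\ \le\ \pi(\cdot;\eta')\ \le\ J(\cdot;\eta-1)-J(\cdot;\eta-2)=:\pi_+ .$$
The functions $\pi_\pm$ are bounded and continuous on $\mathcal Q$.

Let $x,x'$ be the optimal trajectories for $\eta,\eta'$, and let $\tau_j$ refer to $x$. The policy $u'$ of $x'$ is within $2|\eta'-\eta|$ of optimal for the multiplier $\eta$. So (2) gives
$$\mathbb E\int_{t_0}^{t_f'}|u'-u_v(x',s)|_R^2\,ds\le4|\eta'-\eta|,\qquad v=J(\cdot;\eta).$$
The feedback $u_v$ is Lipschitz on $\{d\ge1/(2j),\ t\le T-1/j\}$. Stopping in that set and using Gronwall's lemma, we obtain $\sup_{s\le\tau_j}|x'(s)-x(s)|\to0$ in probability as $\eta'\to\eta$.

Apply the strong Markov property of $x'$ at $\tau_j$. It shows that every limit point of $\pi(x_0,t_0;\eta')$ lies between the two numbers $\mathbb E\,\pi_\pm(x(\tau_j),\tau_j)$. The trajectory $x$ exits only at noncharacteristic points, so Proposition 1(a),(b) gives $\pi_\pm(x(\tau_j),\tau_j)\to\mathbf 1_{\tau\le T}$ almost surely. Letting $j\to\infty$ proves continuity.

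A concave function with a continuous selection of supergradients is continuously differentiable. This gives the formula for $g'$. Strict feasibility implies $g(\eta)\to-\infty$, so a maximizer $\eta^*\ge0$ exists. It satisfies $g'(\eta^*)\le0$ and $\eta^*g'(\eta^*)=0$. The minimizer at $\eta^*$ is thus feasible with cost $g(\eta^*)$, and hence optimal. Any optimal policy is a Lagrangian minimizer at $\eta^*$, which gives uniqueness. ∎

### C. Necessity of the Bracket Condition

Suppose (B) fails at a point, which we move to $(0,0)$. Put $\rho=(t+|x|^2)^{1/2}$ for $t\ge0$. The next lemma, proved in Appendix D, supplies a singular solution of an HJB equation with smooth running cost.

**Lemma 2.** *There is a quadratic polynomial $y(x)$ with $y=0$ and $Dy\cdot aDy=1$ at the origin. There are also continuous functions $v_0,\Psi$ near the origin in $\{t\ge0\}$, smooth away from the origin and with bounded spatial gradients, such that:*

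*(a) $H[v_0]$ extends smoothly to the origin;*

*(b) $\Psi=|y|+O(\rho^3)$ and $|\sigma y|+|\sigma\Psi|=O(\rho^2)$;*

*(c) $1/3\le\mathcal A_{v_0}\Psi\le C$;*

*(d) $\mathcal A_{v_0}y\to1$ as $\rho\to0$ and $y/\rho^3\to+\infty$.*

**Theorem 3.** *Suppose Assumption 1 holds and (B) fails at $(x_0,t_0)$. There is a strictly feasible task starting at $(x_0,t_0)$, with $\Delta=1/2$, such that:*

*(a) the infimum in Problem 1 equals $g(1)$, but no policy attains it;*

*(b) for every $\eta\ge0$, every Lagrangian minimizer has $|P_{\rm fail}-\Delta|\ge1/4$.*

*Without Assumption 1, the same holds with a smooth $V$ that may change sign.*

*Proof.* **Step 1: the task.** Fix $r>0$ so that Lemma 2 applies and $Dy\cdot aDy\ge3/4$ on $\overline B_{2r}\times[0,r]$. Fix a smooth $\chi$ that vanishes on $B_r$ and satisfies $y+\chi>1$ outside $B_{2r}$. Let $\delta>0$ be a small regular value of $y+\chi$, and put
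$$\tilde d=\delta-y-\chi,\qquad\mathcal X_s=\{\tilde d>0\},\qquad T=4\delta .$$
Let $\varphi(0)=0$, $\varphi=1$ on $[1,\infty)$, and $\varphi'(s)=ce^{-1/(1-s)}$ for $s<1$. On $[0,\infty)$ we have $\varphi''\le-\varphi'$ and $1-\varphi\le\varphi'$. For small $\varepsilon<\delta/2$, and then large $K$, define
$$M=v_0+K(2T-t)\ge1,\qquad v=1+\varphi(\tilde d/\varepsilon)M,\qquad V=-H[v],\qquad\psi=v(\cdot,T).$$
Both costs are smooth, $\psi\ge1$, and $v=1$ on $\partial\mathcal X_s$. Since $Dv$ is bounded, Itô's formula gives, for every policy,
$$\mathcal C(u)+P_{\rm fail}(u)=v(0,0)+\tfrac12\mathbb E\int_0^{t_f}|u-u_v|_R^2dt.\tag{5}$$

We now check that $V\ge0$, which is the only use of Assumption 1. Where $\tilde d\ge\varepsilon$, we have $V=K-H[v_0]\ge0$. Elsewhere put $\gamma=M\varphi'/\varepsilon$. Then $Dv=\varphi Dv_0+\gamma D\tilde d$, and
$$V\ge\varphi\,(K-C)+\gamma\Big(\frac{|\sigma\tilde d|^2}{2\varepsilon}+\frac\gamma2D\tilde d\cdot aD\tilde d-C\Big),$$
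with $C$ independent of $\varepsilon$ and $K$. Near the boundary $|\sigma\tilde d|^2+D\tilde d\cdot aD\tilde d\ge c$. Take $\varepsilon\le c/(2C)$. If $\gamma\ge2C/c$, the bracket is nonnegative. Otherwise, for large $K$, we have $\varphi\ge1-\varepsilon\gamma/M\ge1/2$, and so $V\ge(K-C)/2-2C^2/c\ge0$.

**Step 2: the sign of $y$ decides the outcome.** We consider two kinds of policies.

- Policies that equal $u_v$ along their trajectory, if any exist.
- For $0<s\ll\delta$, the policies $u_s^\pm$. They equal $0$ on $[0,s/2]$, the constant $\pm N(R^{-1}G^\top Dy)(0,0)$ on $(s/2,s]$, and $u_v$ afterwards.

The large number $N$ and the constants in this step do not depend on $\delta,\varepsilon,K,s$.

Let $\theta$ be the first time that $y=\delta/2$, $|x|=r$ or $t=T$. Before $\theta$ we have $u_v=u_{v_0}$, so the drift is bounded. Apply Doob's inequality on dyadic time intervals. Outside an event of probability $O(\delta^{1/5})$, it gives $|x(t)|\le t^{2/5}$ for all $t\le\theta$.

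Under this bound, Lemma 2(b) shows that the martingale parts of $y$ and $\Psi$ have quadratic variation $O(t^{13/5})$. By the same argument, they are at most $t^{6/5}$ in absolute value for all $t\le\theta$, outside another event of probability $O(\delta^{1/5})$.

For the first kind of policy, Lemma 2(c) now gives $\Psi\ge t/3-t^{6/5}$. Hence $|y|\ge t/4$ on $(0,\theta]$. For $u_s^\pm$, the choice of $N$ gives $\pm y(x(s))\ge s$, and the same estimate gives $\pm y\ge t/4$ on $[s,\theta]$. In each case $y$ keeps one sign. If the sign is negative, then $\theta=T$ and there is no failure. If it is positive, then $\theta\le2\delta$ and $y(x(\theta))=\delta/2$.

In the positive case, follow the path until $y\notin(\delta/4,\delta)$, $|x|=3\delta^{2/5}$ or $t=T$. During this period the drift of $x$ is $O(1+\gamma)$. By Lemma 2(d) and $1-\varphi\le\varepsilon\gamma$, the drift of $y$ is
$$\mathcal A_{v_0}y+(1-\varphi)Dy\cdot aDv_0+\gamma\,Dy\cdot aDy\ \ge\ (1+\gamma)/2 .$$
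With probability $1-O(\delta^{1/5})$, the martingale increments of $y$ and $x$ stay below $\delta/8$ and $\delta^{2/5}/2$ in size. Then $y>\delta/4$ and $\int(1+\gamma)dt\le5\delta/4$. So the period ends before $T$, with $|x|<3\delta^{2/5}$. It must end with $y=\delta$, which is a failure.

Choose $\delta$ so that the exceptional events have total probability below $1/4$. Then
$$P_{\rm fail}(u_s^-)<1/4,\qquad P_{\rm fail}(u_s^+)>3/4.\tag{6}$$
For the first kind of policy, the event that $y>0$ at all sufficiently small positive times has probability $0$ or $1$, by Blumenthal's law. Such a policy therefore has $P_{\rm fail}\notin[1/4,3/4]$.

**Step 3: conclusion.** By (6) the task is strictly feasible. Use $u_s^+$ if $w_1(s/2)$ lies below a threshold, and $u_s^-$ otherwise. The failure probability is continuous in the threshold, so it equals $1/2$ for some choice. By (5), that policy costs at most $v(0,0)-1/2+Cs$. Hence the infimum in Problem 1 is $v(0,0)-1/2=g(1)$.

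By (5), an optimal policy would be of the first kind and have $P_{\rm fail}=1/2$. Step 2 excludes this, which proves (a).

For $\eta=1$, part (b) follows from (5) and Step 2. For other $\eta$, (5) and (6) give $g(\eta)\le g(1)-|\eta-1|/4$. Every supergradient of $g$ at $\eta$ thus has absolute value at least $1/4$. ∎

### D. The Criterion

**Theorem 4.** *Under Assumption 1, the following are equivalent.*

*(i) The bracket condition (B) holds.*

*(ii) For every task and every $\eta\ge0$ there is a unique Lagrangian minimizer, and its failure probability is continuous in $\eta$.*

*(iii) Every strictly feasible task has an optimal policy.*

*Proof.* Theorems 1 and 2 give (i)⇒(ii). The last paragraph of the proof of Theorem 2 gives (ii)⇒(iii). Theorem 3 gives (iii)⇒(i). ∎

## V. Examples

All examples have $G=I$, so Assumption 1 holds.

### A. Omnidirectional Robot

Take the state $(p_x,p_y,\vartheta)$ with $\sigma_1=(\cos\vartheta,\sin\vartheta,0)$ and $\sigma_2=(0,0,1)$. The lateral input carries no noise, so no weight $R$ satisfies the matching condition. However, $[\sigma_1,\sigma_2]$ is the lateral direction. Every strictly feasible task therefore has a unique optimal feedback, for any $f$ and $R$.

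### B. Systems With Too Little Noise

If the noise is removed from one axis of the planar velocity model of [1], then (B) fails. Hörmander's condition is not enough either. The fields $\sigma_1=\partial_1$ and $\sigma_2=\partial_2+x_1^2\partial_3$ satisfy it on $\mathbb R^3$, but (B) fails where $x_1=0$. In both cases there is a task on which no Lagrangian minimizer passes the dual ascent stopping test $|P_{\rm fail}-\Delta|<\epsilon$, for any $\epsilon\le1/4$.

### C. Number of Noise Channels

Here (B) forces $n\le k(k+1)/2$. Conversely, let $k\le n\le k(k+1)/2$. Use coordinates $x_1,\dots,x_k$ together with $x_{ij}$ for $n-k$ pairs $i<j$. The fields $\sigma_j=\partial_j+\sum_ix_i\,\partial/\partial x_{ij}$, summed over the chosen pairs, satisfy (B). So the least number of noise channels compatible with Theorem 4(iii) is about $\sqrt{2n}$. The matching condition requires $n$.

## VI. Conclusion

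When inputs and noise together span the state space, first Lie brackets decide whether every strictly feasible chance-constrained problem has an optimal policy. The condition does not involve the drift or the control weight. We have not proved sufficiency without Assumption 1, which our gradient and Hessian bounds use. We also give no sampling algorithm for the unmatched case.

## Appendix

### A. Regularization and A Priori Bounds

Extend $V$ smoothly to earlier times and work on $\mathcal X_s\times(t_0-1,T)$. Add $\varepsilon\partial_1,\dots,\varepsilon\partial_n$ to the noise fields, and modify $L$, $H$, $\mathcal A_v$ and $|\sigma\,\cdot\,|$ accordingly. Multiply $V$ and $\psi-\eta$ by a cutoff that vanishes near $\partial\mathcal X_s\times\{T\}$ and equals one at distance at least $\varepsilon$ from it.

The equation $H[v]+V=0$, with lateral value $\eta$ and terminal value $\psi$, is now uniformly parabolic with quadratic growth in $Dv$. Its data are smooth and compatible to all orders. Such a problem has a solution that is smooth up to the boundary [20, Thms. V.6.1 and IV.5.2].

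Call the solution $v$, and put $p=Dv$ and $\mathcal A=\mathcal A_v$. By the maximum principle, $|v|\le C_0$. All constants below are independent of small $\varepsilon$.

**Barriers.** For $x_1\in\mathcal X_s$ and $\theta>0$, compare $v$ with $\psi(x_1)\pm(\theta+K|x-x_1|^2+K'(T-t))$, taking $K$ and then $K'$ large. This proves Proposition 1(a), uniformly in $\varepsilon$.

For $t_1\le T_1<T$, consider on a thin collar $\{0<d<d_0\}\times[t_1,T]$ the function
$$U=\eta+K(1-e^{-\mu d})+2C_0\frac{t-t_1}{T-T_1}.$$
With $\gamma=K\mu e^{-\mu d}$,
$$H[U]\le C+\gamma\big(C-\tfrac\mu2|\sigma d|^2-\tfrac\gamma2Dd\cdot aDd\big).$$
By Assumption 1, $U$ is a supersolution when $\mu$ is large and $K\ge e^{\mu d_0}$. For large $K$ it dominates $v$ on the parabolic boundary. Evaluating at $t=t_1$ gives
$$v\le\eta+Cd\qquad(t\le T_1).\tag{7}$$

At a noncharacteristic point $(x_1,t_1)$ with $t_1<T$, put $q=1-e^{-\mu d}+|x-x_1|^2+(t-t_1)^2$. Choose $\mu$ large and then $\lambda$ small, so that near this point $(\partial_t+L)q\le0$ and $|\sigma q|^2\ge\max(c,2\lambda Dq\cdot aDq)$. Then $U=\eta-\lambda\log(1+Kq)$ satisfies
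$$H[U]\ge\frac{\lambda|\sigma q|^2}{4(q+1/K)^2}.$$
For small $q_0$ and large $K$, it is a subsolution on $\{d>0,\ q<q_0\}$ and lies below $v$ on the boundary of that set. Together with (7), this proves Proposition 1(b), uniformly in $\varepsilon$.

**Gradient.** Differentiating the equation gives
$$|\mathcal Ap|\le C(|\sigma p|+\langle p\rangle^2).\tag{8}$$
The function $h$ satisfies $|Dh|\le1$ and $D^2h\ge I/(2\langle p\rangle^2)$. Hence, for any smooth field $\nu$ and $j=1,2$,
$$\mathcal A\big(j\nu\cdot p+h(p)\big)\ge\frac{|\sigma p|^2}{4\langle p\rangle^2}-C|\sigma p|-C\langle p\rangle^2\ge-C\langle p\rangle^2 .$$
By Assumption 1,
$$\mathcal Ae^{-v}=e^{-v}\big(V+\tfrac12p\cdot ap+\tfrac12|\sigma v|^2\big)\ge c|p|^2-C.$$
So $Z=(T_1-t)(j\nu\cdot p+h(p))+Ke^{-v}$ satisfies $\mathcal AZ\ge-C$ for large $K$.

Suppose $\nu=Dd$ on $\partial\mathcal X_s$. There $p=\alpha\nu$ with $\alpha\le C$ by (7), so $j\nu\cdot p+h(p)\le j\alpha+|\alpha|+1\le C$. The maximum principle gives $Z\le C$ for $t\le T_1$.

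The choice $\nu=Dd$ gives Proposition 1(c) for the regularized solution. A choice of $\nu$ that vanishes on a given compact set shows that $p$ is locally bounded. By (8), we then have locally
$$\mathcal A|p|^2\ge\tfrac12|\sigma p|^2-C.\tag{9}$$

**Hessian.** Let $W(x,\xi,t)=\xi^\top D^2v\,\xi$ for $|\xi|^2<2$. Put $\tilde\sigma_i=(\sigma_i,D\sigma_i\,\xi)$ and
$$\tilde{\mathcal A}=\partial_t+(f-ap)\cdot D_x+\tfrac12\sum_i\tilde\sigma_i^\top D^2_{(x,\xi)}\tilde\sigma_i .$$
Differentiate the equation twice in the direction $\xi$. All derivatives of $v$ of order three or more are absorbed in $\tilde{\mathcal A}W$, and locally
$$\tilde{\mathcal A}W\ge(D^2v\,\xi)\cdot a(D^2v\,\xi)-C\big(1+|\sigma p|+|D^2v\,\xi|\big).$$
Since $2|\sigma p|^2\ge|\Sigma^\top D^2v\,\xi|^2$, inequality (9) and Assumption 1 give
$$\tilde{\mathcal A}(W+|p|^2)\ge cW^2-C.$$

Near an interior point $(x_1,t_1)$, set $\omega=(2-|\xi|^2)(r^2-|x-x_1|^2)(r^2-(t-t_1)^2)$ on the set where all three factors are positive. The function $\Theta=N/\omega^2$ satisfies $|\tilde{\mathcal A}\Theta|\le C\Theta^2/N$, and $W+|p|^2-\Theta$ has an interior maximum. If $W>\Theta$ at that point, then $0\ge cW^2-C-CW^2/N$, which is false for large $N$. Hence $W\le\Theta+C$ everywhere, and
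$$D^2v\le CI\quad\text{locally.}\tag{10}$$

### B. Smoothness of the Value Function

Write $\mathcal A=\partial_t-\frac12\sum_i\sigma_i^*\sigma_i+b\cdot D$, where $\sigma_i^*$ is the formal adjoint and $b$ is $-ap$ plus a smooth field. By Appendix A and $a\ge0$, we have locally
$$|b|\le C,\qquad\operatorname{div}b\ge-C.\tag{11}$$

**Step 1: rescaling.** Fix $(x_1,t_1)$ in a compact interior set. Write $x=(x',x'')$, with $x'$ in the range of $\Sigma(x_1,t_1)$ and $x''$ orthogonal to it. Let $Q_r$ be the image of $B_1\times(-1,1)$ under
$$(x,t)\mapsto\big(x_1+(rx',r^2x''),\ t_1+r^2t\big),\qquad\varepsilon\le r\le r_0.$$
Pull $r^2\mathcal A$ back to $B_3\times(-9,9)$ by this map, keeping the same notation.

The new drift is $(rb',b'')$, and its divergence is $r^2\operatorname{div}b$. So (11) persists. The new fields are $(\sigma_i',\sigma_i''/r)$. They are bounded with all derivatives, because $\varepsilon\le r$ and the original fields have $\sigma_i''(x_1,t_1)=0$. The brackets of the original fields become $(0,[\sigma_i,\sigma_l]''(x_1,t_1))+O(r)$. Since $\mathcal N=\mathbb R^n$ and $\Sigma$ has full column rank, for small $r_0$ we can write
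$$\partial_j=\sum_ic_{ji}\sigma_i+\sum_{i,l}c_{jil}[\sigma_i,\sigma_l].\tag{12}$$
The coefficients are bounded with all derivatives, uniformly in $r$, $\varepsilon$ and $(x_1,t_1)$.

**Step 2: three inequalities.** Let $\bar F$ denote the mean of $F$ over $B_2$. Then
$$\|F-\bar F\|_{L^2(B_2)}\le C\|\sigma F\|_{L^2(B_2)},\tag{13}$$
$$\|F\|_{H^{1/2}}\le C(\|\sigma F\|_{L^2}+\|F\|_{L^2})\quad\text{if }\operatorname{supp}F\subset B_2.\tag{14}$$
Indeed, (12) gives $\|DF\|_{H^{-1}(B_2)}\le C\|\sigma F\|_{L^2(B_2)}$. So (13) follows from Nečas' inequality $\|F-\bar F\|_{L^2}\le C\|DF\|_{H^{-1}}$ on a ball [21, Ch. IV].

Inequality (14) is the classical subelliptic estimate. To obtain it, start from
$$\|F\|_{H^{1/2}}^2\le\|F\|_{L^2}^2+\sum_j\big(\partial_jF,\langle D\rangle^{-1}\partial_jF\big)_{L^2}.$$
Insert (12) in the first factor and integrate the bracket terms by parts once. The commutators of the fields with $\langle D\rangle^{-1}\partial_j$ are bounded on $L^2$.

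Finally, for $F\ge0$ and a cutoff $\phi\ge0$, integration by parts and (11) give
$$\int\phi\,\mathcal AF\,dx\le\frac d{dt}\int\phi F\,dx-\frac12\int\sigma\phi\cdot\sigma F\,dx+C\int F\,(\phi+|D\phi|+|\partial_t\phi|)\,dx.\tag{15}$$

**Step 3: a growth estimate.** *Let $W$ be smooth on $B_3\times(-9,9)$, with $0\le W\le1$ and $\mathcal AW\ge0$. If $W\le3/4$ on at least half of $B_2\times(2,4)$, then $W\le1-c$ on $B_1\times(-1,1)$.*

Take a smooth, concave, nonincreasing $q$ with $q=1$ on $[0,3/4]$ and $q(1)=0$. For small $\delta>0$, put
$$\ell=\log\frac{1+\delta}{q(W)+\delta},\qquad\Lambda=\log(1+1/\delta).$$
Then $0\le\ell\le\Lambda$ and $\mathcal A\ell\ge\frac12|\sigma\ell|^2$. Let $e(t)=\|\sigma\ell(t)\|_{L^2(B_2)}$. Integrating (15) in time with a squared cutoff gives $\int_{-4}^4e^2dt\le C\Lambda$.

Let $I(t)=\int\phi\ell\,dx$, where $\phi(x)\ge0$ is a bump of mass one in $B_2$. By (13), $|I-\bar\ell|\le Ce$. By (15), $I'\ge-C(I+e)$.

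The times $s\in(2,4)$ at which $\ell$ vanishes on at least a quarter of $B_2$ have measure at least $2/3$. At these times $\bar\ell\le Ce$ by (13), so one of them has $I(s)\le C\sqrt\Lambda$. Gronwall's lemma gives $I\le C\sqrt\Lambda$ on $(-2,2)$. By (13) again,
$$\|\ell\|_{L^2(B_2\times(-2,2))}\le C\sqrt\Lambda .$$

For $m\ge1$ we have $\mathcal A\ell^{2m}\ge|\sigma\ell^m|^2$. For cutoffs $\phi$ in $B_2\times(-2,2)$, inequalities (14) and (15) therefore give
$$\sup_t\|\phi\ell^m\|_{L^2}^2+\int\|\phi\ell^m\|_{H^{1/2}}^2dt\le C\|\phi\|_{C^1}^2\iint_{\operatorname{supp}\phi}\ell^{2m}.$$
The left side controls the squared space-time $L^{2+2/n}$ norm of $\phi\ell^m$. Iterating with $m=(1+1/n)^j$ on shrinking cylinders yields $\ell\le C\sqrt\Lambda$ on $B_1\times(-1,1)$.

Fix $\delta$ with $C\sqrt\Lambda\le\Lambda/2$. Then $q(W)\ge\sqrt{\delta(1+\delta)}-\delta>0$ there, which proves the claim.

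**Step 4: Hölder continuity.** Return to the original variables. By (8) and (9), the functions
$$W_\pm=\pm p_j+r|p|^2+C_1(t-t_1)/r$$
satisfy $\mathcal AW_\pm\ge0$ for a suitable $C_1$. On $Q_{3r}$ they differ from $\pm p_j$ by $O(r)$. If $\operatorname{osc}_{Q_{3r}}p_j$ exceeds a large multiple of $r$, Step 3 applies to one of them after normalization to $[0,1]$. In every case,
$$\operatorname{osc}_{Q_r}p_j\le(1-c)\operatorname{osc}_{Q_{3r}}p_j+Cr .$$
Hence $\operatorname{osc}_{Q_r}p\le Cr^{2\alpha}$ for $\varepsilon\le r\le r_0$ and some $\alpha\in(0,1)$. Note that $Q_r$ contains the Euclidean ball of radius $r^2$ about $(x_1,t_1)$.

The equation bounds $\partial_tv$ locally in $W^{-1,\infty}$, so the functions $v$ are locally equicontinuous. Along a sequence $\varepsilon\to0$, both $v$ and $Dv$ converge locally uniformly. The limit, again called $v$, solves the original equation in distributions. It has a locally Hölder gradient and satisfies Proposition 1(a),(b).

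**Step 5: smoothness.** We use the following properties of Bony's paraproduct $\Pi_b$, for real $b,b_1\in C^\alpha$ with $0<\alpha<1$ [22].

- If $F\in H^s\cap L^\infty$ with $s\ge0$, then $bF-\Pi_bF-\Pi_Fb\in H^{s+\alpha}$.
- On the Sobolev scale, $\Pi_b$ has order $0$, while $\Pi_b\Pi_{b_1}-\Pi_{bb_1}$ and $\Pi_b^*-\Pi_b$ have order $-\alpha$.
- The commutator of $\Pi_b$ with a Fourier multiplier of order $m$ has order $m-\alpha$. For smooth compactly supported $\phi$, the operator $\phi-\Pi_\phi$ is smoothing.

Work in a fixed relatively compact interior region, where $Dv\in C^\alpha$. Suppose $v\in L^2_tH^{s+1}_{\rm loc}$ there, which holds for $s=0$. Let $Y=\phi v$ for a space-time cutoff $\phi$. Let $b$ be $-aDv$ times a cutoff equal to one near $\operatorname{supp}\phi$. The properties above give
$$(\partial_t+L+\Pi_b\cdot D)Y=E_0+\sum_i\sigma_i^*E_i,\qquad E_0\in L_t^2H^{s+\alpha},\quad E_i\in L_t^2H^{s+1}.$$
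The terms $E_i$ come from $[L,\phi]v$.

Put $m=s+(1+\alpha)/2$ and $A=\langle D\rangle^m\langle\theta D\rangle^{-2}$, which has order $m$ uniformly in $\theta\in(0,1)$. Pair the equation with $A^2Y$ and integrate in time. The time derivative contributes zero. The symmetric part of $A^2\Pi_b\cdot D$ has order $2m+1-\alpha=2(s+1)$. The term $E_0$ is controlled because $2m=(s+\alpha)+(s+1)$. Single and double commutators of $A$ with the $\sigma_i$ have order $m\le s+1$. Therefore
$$\|\sigma AY\|_{L^2_{t,x}}^2\le C\big(1+\|\sigma AY\|_{L^2_{t,x}}\big),$$
uniformly in $\theta$.

Apply (14) locally to the original fields and let $\theta\to0$. This gives $Y\in L_t^2H^{m+1/2}=L_t^2H^{s+1+\alpha/2}$. By induction, $v\in L_t^2H^s_{\rm loc}$ for every $s$. The equation then gives $v\in C_tH^s_{\rm loc}$ for every $s$, and successively all time derivatives.

The bounds $Z_j\le C$ pass to the limit. The computation giving $\mathcal AZ_j\ge-C$ applies directly to the smooth limit. This proves Proposition 1. ∎

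### C. Exit Points

Put $\beta=\Sigma^\top Dd$ and $\Gamma_{ij}=\sigma_j\sigma_id$. Along a trajectory, the martingale parts of $d$ and $\beta$ are $\int\beta\cdot dw$ and $\int\Gamma\,dw$. We have $\Gamma_{ij}-\Gamma_{ji}=[\sigma_j,\sigma_i]d$. Since $\mathcal N=\mathbb R^n$, the matrix $\Gamma$ is not symmetric at any characteristic point.

**No exit at $T$.** Let $Y$ be an Itô process with square-integrable drift and continuous diffusion coefficient $\gamma$. As $s\uparrow T$,
$$Y_T=Y_s+\gamma_s\cdot(w_T-w_s)+o(\sqrt{T-s})$$
in probability. Given the past at time $s$, the sum of the first two terms lies within $\theta\sqrt{T-s}$ of zero with probability at most $\theta/|\gamma_s|$. Letting $s\uparrow T$ and then $\theta\downarrow0$ gives $P(Y_T=0,\ \gamma_T\ne0)=0$. Applying this to $d$ and to each $\beta_i$ gives $P(\tau=T)=0$.

**No characteristic exit.** By truncation we may assume $|u|\le N$. Put $\varrho=(|\beta|^2+|d|)^{1/2}$. We claim that some $c\in(0,1)$ has the following property. From any point of $\mathcal Q$ with $\varrho=\varrho_0\le c$, under any input bounded by $N$, the process exits before $\varrho$ falls to $c\varrho_0$ with probability at least $c$. Applying this at successive levels shows that $P(\tau<T,\ \varrho(\tau)=0)=0$, as required.

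Suppose the claim fails for a sequence $c\to0$. Rescale $\beta$, $d$ and time by $\varrho_0$, $\varrho_0^2$ and $\varrho_0^2$. A subsequence converges in law to
$$\beta(s)=\beta_0+\Gamma w(s),\qquad d(s)=d_0+\int_0^s\beta\cdot dw+A(s),\qquad|A(s)|\le Cs .$$
Here $|\beta_0|^2+d_0=1$, and $\Gamma$ is a constant nonsymmetric matrix.

Consider this system with $A=0$ and a piecewise smooth path in place of $w$. If $\beta_0=0$, a short segment makes $\beta\neq0$ while keeping $d>1/2$. Then run small loops in a coordinate plane with $\Gamma_{ij}\ne\Gamma_{ji}$. Suitably oriented, each loop lowers $d$ by a fixed amount and keeps $\beta\ne0$. The resulting curve $(\beta,d)$ avoids the origin and ends with $d<0$.

Traverse this curve in a short time $\theta$. By the support theorem [23], the Stratonovich solution lies in any uniform neighborhood of such a controlled curve with positive probability. The Itô correction and $A$ are $O(\theta)$. So for some $c'>0$, the open event $\{\min_{[0,\theta]}\varrho>c',\ d(\theta)<0\}$ has positive probability under the limit law. Its probability along the subsequence is then eventually bounded below, a contradiction. This proves Lemma 1. ∎

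### D. A Singular Solution With Smooth Running Cost

**Coordinates.** Since (B) fails at the origin, there is $\xi\perp\mathcal N(0,0)$ with $\xi\cdot a(0,0)\xi=1$. At the origin, the equations $S\sigma_i=-(D\sigma_i)^\top\xi$ have a symmetric solution $S$. This is because the $\sigma_i$ are independent and $\xi\cdot[\sigma_i,\sigma_j]=0$. Then $y=\xi\cdot x+\frac12x\cdot Sx$ satisfies $\sigma y=O(\rho^2)$.

Put $e=\sigma_1(0,0)$ and $z=y+N(e\cdot x)\rho^2$. We have
$$\sigma_1z=\sigma_1y+N\big(|e|^2\rho^2+2(e\cdot x)^2+O(\rho^3)\big).$$
For large $N$, the norm $|\sigma z|$ is thus comparable to $\rho^2$ near the origin. Define
$$\kappa=Dz\cdot aDz=1+O(\rho),\qquad\lambda=|\sigma z|^2/\kappa .$$
The function $\lambda$ is smooth and comparable to $\rho^4$.

Since $aDz\ne0$, the transport equation $(aDz)\cdot DA=\partial_tz+Lz$ has a smooth local solution $A$. Then $\mathcal K:=\mathcal A_A$ satisfies $\mathcal Kz=0$. For $v_0=A-\Psi$,
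$$H[v_0]=H[A]-\tfrac\kappa2-\mathcal E,\qquad\mathcal E=\mathcal K\Psi+\tfrac12D\Psi\cdot aD\Psi-\tfrac\kappa2 .\tag{16}$$
We construct $\Psi$ so that $\mathcal E$ vanishes to infinite order at the origin.

**Expansion.** Let $\mathcal S^m$ consist of the smooth functions $\Phi(x,t,\zeta)$, defined for small $\rho>0$ and $\zeta\in\mathbb R$, such that for all indices
$$|\zeta^i\partial_\zeta^l\partial_t^jD^\gamma\Phi|\le C_{ilj\gamma}\,\rho^{m-2j-|\gamma|}.$$
By Taylor's formula, multiplication by $\sigma_iz$, $\lambda$ and $1/\lambda$ changes $m$ by $2$, $4$ and $-4$, respectively.

We seek $\Psi=\lambda F(x,t,z/\lambda)$, with $F-F_0\in\mathcal S^1$ and $F_0=\log(2\cosh\zeta)$. For a first-order derivative $Y$, at $\zeta=z/\lambda$,
$$Y\Psi=(Yz)F_\zeta+(Y\lambda)(F-\zeta F_\zeta)+\lambda\,YF .$$
Both $F_0-\zeta F_0'$ and $F_0''$ are Schwartz functions. Applying $\sigma_i$ to $\Phi(x,t,z/\lambda)$ lowers the index $m$ by at most two. Using $\mathcal Kz=0$, we obtain
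$$\mathcal K\Psi=\tfrac\kappa2F_{\zeta\zeta}+E_1F,\qquad D\Psi=F_\zeta Dz+E_3F .$$
Here each $E_j$ is linear, with $E_jF_0\in\mathcal S^j$ and $E_j\mathcal S^m\subset\mathcal S^{m+j}$. Hence $\mathcal E$ is the value at $\zeta=z/\lambda$ of
$$\mathcal E[F]=\tfrac\kappa2(F_{\zeta\zeta}+F_\zeta^2-1)+E_1F+F_\zeta\,Dz\cdot aE_3F+\tfrac12E_3F\cdot aE_3F .$$
Since $F_0''+F_0'^2=1$, we have $\mathcal E[F_0]\in\mathcal S^1$. For $\Phi\in\mathcal S^m$ with $m\ge1$,
$$\mathcal E[F+\Phi]-\mathcal E[F]-\tfrac\kappa2(\Phi_{\zeta\zeta}+2\tanh\zeta\;\Phi_\zeta)\in\mathcal S^{m+1}.\tag{17}$$

For a Schwartz function $q$, the equation $\Phi''+2\tanh\zeta\,\Phi'=q$ has a Schwartz solution that depends linearly and continuously on $q$. It is given by
$$\Phi'(\zeta)=\frac1{\cosh^2\zeta}\Big(c_q+\int_0^\zeta q(s)\cosh^2s\,ds\Big),\qquad\Phi(-\infty)=0,$$
with $c_q$ chosen so that $\int_{\mathbb R}\Phi'=0$.

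By (17), we can therefore choose $\Phi_m\in\mathcal S^m$ inductively so that $\mathcal E[F_0+\Phi_1+\dots+\Phi_m]\in\mathcal S^{m+1}$. Sum the series by Borel's method: for $m\ge2$, cut $\Phi_m$ off to $\rho\le r_m$, with $r_m\downarrow0$ fast enough. The sum $F$ differs from the $m$th partial sum by an element of $\mathcal S^{m+1}$. So $\mathcal E[F]\in\bigcap_m\mathcal S^m$.

After the substitution $\zeta=z/\lambda$, each derivative costs only a finite power of $\rho$. Thus $\mathcal E$ extends smoothly to the origin and vanishes there to infinite order. By (16), this proves Lemma 2(a).

**Estimates.** The construction gives
$$\Psi=|z|+O(\rho^4),\qquad D\Psi=\tanh(z/\lambda)Dz+O(\rho),\qquad\sigma\Psi=F_\zeta\,\sigma z+O(\rho^3).$$
Since $z-y=O(\rho^3)$, part (b) follows. Finally, $\mathcal A_{v_0}=\mathcal K+(aD\Psi)\cdot D$ and $\mathcal A_{v_0}(z-y)=O(\rho)$, so
$$\mathcal A_{v_0}\Psi=\tfrac\kappa2+\tfrac12D\Psi\cdot aD\Psi+\mathcal E,\qquad\mathcal A_{v_0}y=\tanh(z/\lambda)+O(\rho).$$
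These identities give (c) and (d). ∎

## References

[1] A. Patil, A. Duarte, F. Bisetti, and T. Tanaka, "Strong duality and dual ascent approach to continuous-time chance-constrained stochastic optimal control," arXiv:2511.19451, 2025.

[2] H. J. Kappen, "Path integrals and symmetry breaking for optimal control theory," *J. Stat. Mech.*, 2005.

[3] S. Modali and T. Tanaka, "Higher-order approximation of exit functionals in sampling-based stochastic model predictive control," arXiv:2609.25257, 2026.

[4] M. Ono, M. El Chamie, M. Pavone, and B. Açıkmeşe, "Mixed strategy for constrained stochastic optimal control," preprint, 2016.

[5] L. Pfeiffer, X. Tan, and Y.-L. Zhou, "Duality and approximation of stochastic optimal control problems under expectation constraints," *SIAM J. Control Optim.*, 2021.

[6] S. Daudin, "Optimal control of diffusion processes with terminal constraint in law," *J. Optim. Theory Appl.*, 2022.

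[7] B. Bouchard, L. Gnecco Heredia, L. Moreau, and K.-A. Pham, "Optimal control with expectation constraint in a smooth boundary case," arXiv:2607.24114, 2026.

[8] M. Kobylanski, "Backward stochastic differential equations and partial differential equations with quadratic growth," *Ann. Probab.*, 2000.

[9] L. Hörmander, "Hypoelliptic second order differential equations," *Acta Math.*, 1967.

[10] F. Dragoni and E. Feleqi, "Ergodic mean field games with Hörmander diffusions," *Calc. Var. Partial Differential Equations*, 2018.

[11] G. Citti and S. Mukherjee, "Regularity of quasi-linear equations with Hörmander vector fields of step two," arXiv:2110.04377, 2021.

[12] A. I. Nazarov and N. N. Ural'tseva, "The Harnack inequality and related properties for solutions of elliptic and parabolic equations with divergence-free lower-order coefficients," *St. Petersburg Math. J.*, 2012.

[13] J. Moser, "A Harnack inequality for parabolic differential equations," *Comm. Pure Appl. Math.*, 1964.

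[14] L. Caffarelli and A. Vasseur, "Drift diffusion equations with fractional diffusion and the quasi-geostrophic equation," *Ann. of Math.*, 2010.

[15] P. Constantin and J. Wu, "Regularity of Hölder continuous solutions of the supercritical quasi-geostrophic equation," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 2008.

[16] S. N. Armstrong and H. V. Tran, "Viscosity solutions of general viscous Hamilton–Jacobi equations," *Math. Ann.*, 2015.

[17] N. V. Krylov, *Controlled Diffusion Processes*. Springer, 1980.

[18] P.-E. Chaudru de Raynal and S. Menozzi, "Regularization effects of a noise propagating through a chain of differential equations: an almost sharp result," *Trans. Amer. Math. Soc.*, 2022.

[19] J. Goodman and Z. Xin, "Viscous limits for piecewise smooth solutions to systems of conservation laws," *Arch. Rational Mech. Anal.*, 1992.

[20] O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*. AMS, 1968.

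[21] F. Boyer and P. Fabrie, *Mathematical Tools for the Study of the Incompressible Navier–Stokes Equations and Related Models*. Springer, 2013.

[22] J.-M. Bony, "Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires," *Ann. Sci. École Norm. Sup.*, 1981.

[23] D. W. Stroock and S. R. S. Varadhan, "On the support of diffusion processes with applications to the strong maximum principle," *Proc. Sixth Berkeley Symp.*, 1972.
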